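\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{indentfirst}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rt}{\mathcal{R}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{titlepage}
\begin{center}
{\large\bf Convergence of Bounded Solutions in Strongly Connected
Networks of Agents under Non-Monotone Consensus Protocols}\\[0.2in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper removes the monotonicity assumption from the convergence
analysis of the protocol $\dot x_i=\sum_j a_{ij}(h_j(x_j)-h_i(x_i))$.
Our main result is that if the digraph is fixed and strongly connected,
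and each $h_i$ has finite one-sided limits everywhere, then every
solution either tends to infinity or converges to a single equilibrium.
A sign condition at infinity excludes the first case. For continuous
$h_i$, the transmitted values $h_i(x_i)$ agree at the limit. For a common
strictly increasing function, we recover the consensus theorem of Liu and
Chen. For continuous $h_i$ we prove two further results on bounded
solutions. On balanced switching graphs with bounded weights, jointly
connected with a fixed threshold over intervals of lengths $T_k\ge1$,
their convergence is guaranteed exactly when $\sum_k1/T_k=\infty$. We
also characterize the fixed digraphs on which they always converge.
Explicit examples establish sharpness and show that one discontinuity
without one-sided limits can destroy convergence.
\end{abstract}
\end{titlepage}

\pagestyle{plain}\pagenumbering{arabic}

\section{Introduction}

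A group of agents reaches {\it consensus} when local exchanges of
information drive their states to a common value. The rule that governs
these exchanges is called a {\it protocol}; see \cite{SM04,RB05} for the
linear theory. If agent $j$ transmits a nonlinear function $h_j(x_j)$ of
its state, the usual linear protocol becomes
\begin{equation}\label{P0}
\dot x_i=\sum_{j=1}^n a_{ij}\big(h_j(x_j)-h_i(x_i)\big),\qquad i=1,\dots,n.
\end{equation}
Liu and Chen \cite{LC08} proved that (\ref{P0}) reaches consensus, at a
weighted average of the initial states, if the digraph is strongly
connected and all agents use one strictly increasing function $h$.

Later work relaxed these assumptions while keeping monotonicity. Liu, Lu
and Chen \cite{LLC15} allowed jumps and digraphs with a spanning tree, and
Frasca \cite{F12} studied quantizers. Wei, Yi, Sandberg and Johansson
\cite[Theorem 3.3]{WYSJ} allowed different nondecreasing functions $h_i$,
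possibly discontinuous, that are negative near $-\infty$ and positive near
$+\infty$. They showed that on a strongly connected digraph all Filippov
solutions approach the {\it set} of equilibria.

Less is known without monotonicity. Equilibria and their perturbations on
undirected graphs are studied in \cite{BJ}. Equilibria can form continua
even when the weighted average is fixed, so the invariance principle does
not show that a solution has a limit. The closest convergence theorem we
know comes from the theory of phase transitions. Pego \cite{P92} proved
that bounded solutions converge on the complete graph with weights
$a_{ij}=\mu_j$ and a common function $h$. Park and Pego
\cite[Theorem 1]{PP} gave a corrected and simpler proof, for $h$ locally
Lipschitz and piecewise $C^1$. These proofs use Sard's theorem together
with normal hyperbolicity or a gradient inequality. They rely on
derivatives of $h$ and on a gradient structure, which a general digraph
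does not provide.

In this paper we prove convergence without monotonicity, smoothness or
symmetry. If $h(a)=h(b)$ for some $a\ne b$, there are equilibria with
unequal states. The appropriate conclusion is therefore that the states
converge and the transmitted values agree. Our results are the following.
\begin{enumerate}
\item On a fixed strongly connected digraph, if the $h_i$ have finite
one-sided limits, every solution tends to infinity or converges to one
equilibrium. Under a sign condition at infinity, every solution converges
(Theorem \ref{T1}). This contains the theorem of \cite{LC08},
\cite[Theorem 3.3]{WYSJ} and \cite[Theorem 1]{PP}.
\item For continuous $h_i$ and time-varying Laplacians with a common
positive left null vector, a series condition on joint connectivity makes
all bounded solutions converge. For bounded weights, a fixed connectivity
threshold and intervals of lengths $T_k\ge1$, the condition
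$\sum_k1/T_k=\infty$ is sufficient and cannot be weakened
(Theorem \ref{T2}).
\item For continuous $h_i$ on any fixed digraph, the transmitted values
converge along bounded solutions. We determine the digraphs on which the
states must converge as well (Theorem \ref{T3}).
\end{enumerate}

Our approach replaces the Lyapunov function $\sum_i\xi_i\int_0^{x_i}h$ of
\cite{LC08} by the family $\sum_i\xi_i\int_0^{x_i}g\circ h_i$, with $g$
nondecreasing. Such families are known from the work of Novick-Cohen and
Pego \cite{NP91} on viscous diffusion; see \cite{HLN} for a related use of
infinitely many Lyapunov functions. Our main observation is that if $g$
has a dead zone, the Lyapunov function attains its limiting value in
finite time. From then on, an agent cannot move while its transmitted
value is outside the dead zone.

The paper is organized as follows. Section 2 fixes the terminology.
Section 3 defines the protocol, collects some lemmas and proves the
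convergence results. Section 4 gives three examples that establish
sharpness, and Section 5 concludes.

\section{Agreement problem on graphs}

Throughout, $\|\cdot\|$ is the maximum norm, $\one=(1,\dots,1)^T$,
$r^+=\max(r,0)$ and $\sgn0=0$. We write $\meas$ for Lebesgue measure, and
$\chi[P]$ equals $1$ if $P$ holds and $0$ otherwise.

\begin{mydef}(Weighted Digraph)
A weighted digraph $\mathcal G$ on the nodes $1,\dots,n$ is given by
weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, then $i$ receives
information from $j$, and $j$ is a neighbor of $i$. The Laplacian
$L=(l_{ij})$ has entries $l_{ii}=\sum_ka_{ik}$ and $l_{ij}=-a_{ij}$ for
$i\ne j$.
\end{mydef}

\begin{mydef}(Connectivity)
$\mathcal G$ is strongly connected if a chain of neighbors leads from any
node to any other. A root component is a strongly connected component
whose nodes have no neighbors outside it. A follower is a node that lies
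in no root component. $\mathcal G$ has a spanning tree if it has exactly
one root component.
\end{mydef}

\begin{mydef}(Regulated Function)
A function $h_i:\R\to\R$ is regulated if the limits $h_i(s-)$ and
$h_i(s+)$ exist and are finite for every $s$. We write $K_i(s)$ for the
convex hull of $\{h_i(s-),h_i(s),h_i(s+)\}$, and $Z_i$ for the set of
discontinuities of $h_i$.
\end{mydef}

All continuous functions and all monotone functions are regulated. A
regulated function is Borel and locally bounded, and $Z_i$ is countable.
For $s\notin Z_i$ we have $K_i(s)=\{h_i(s)\}$. The definition of a
one-sided limit gives
\begin{equation}\label{side}
s_m\to s,\quad s_m>s,\quad u_m\in K_i(s_m)
\quad\Longrightarrow\quad u_m\to h_i(s+),
\end{equation}
and likewise from the left. In particular, $K_i$ has a closed graph.

\begin{mydef}(Agreement Point and Consensus)
A point $q\in\R^n$ is an agreement point if
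$\bigcap_iK_i(q_i)\ne\emptyset$. For continuous $h_i$ this means
$h_1(q_1)=\dots=h_n(q_n)$. A trajectory reaches consensus if it converges
to $\beta\one$ for some $\beta\in\R$.
\end{mydef}

\section{Convergence Analysis}

\subsection*{{\it A. Non-monotone protocol}}

Let $h_1,\dots,h_n$ be regulated. A {\it solution} of (\ref{P0}) is a
locally absolutely continuous function $x:[0,T)\to\R^n$ for which there is
a measurable function $y$ with
\begin{equation}\label{P}
y_i(t)\in K_i(x_i(t))\ \text{ for all }i,t,\qquad
\dot x(t)=-Ly(t)\ \text{ for a.e. }t.
\end{equation}
We call $y_i$ the {\it output} of agent $i$. For continuous $h_i$ this is
the classical notion. In general it includes all Carath\'eodory, Filippov
and Krasovskii solutions. On a strongly connected digraph, the equilibria
of (\ref{P}) are exactly the agreement points.

Solutions exist from every initial state \cite[\S7]{Fil}, and we do not
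assume that they are unique. We consider only solutions that cannot be
continued. Since the speed is bounded on bounded sets, either $T=\infty$
or $\|x(t)\|\to\infty$ as $t\to T$.

We also use (\ref{P}) when the weights $a_{ij}(t)\ge0$ are locally
integrable functions of time. Bounded solutions are again defined on
$[0,\infty)$.

The following sign condition will serve only to guarantee boundedness:
\begin{equation}\label{sign}
\begin{gathered}
\text{there are $c\in\R$ and $N\ge0$ such that}\\
s\,(h_i(s)-c)\ge0\quad\text{for all $|s|\ge N$ and all $i$.}
\end{gathered}
\end{equation}

\subsection*{{\it B. Matrix theory and real analysis}}

We need three standard facts.

\begin{mylem}\label{Lxi}(Perron--Frobenius. See \cite{HJ})
If $\mathcal G$ is strongly connected, there is a unique vector $\xi$ with
$\xi^TL=0$ and $\sum_i\xi_i=1$. All its entries are positive.
\end{mylem}

\begin{mylem}\label{LM}
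Suppose the set $\F$ of followers is nonempty, and let
$M=(l_{ij})_{i,j\in\F}$. Then $M$ is invertible and $M^{-1}$ is entrywise
nonnegative. Hence $\nu=M^{-1}\one$ and $\zeta=(M^{-1})^T\one$ have
positive entries.
\end{mylem}

\begin{proof}
Write $M=\lambda(I-P)$ with $\lambda>\max_il_{ii}$. Then $P$ is
nonnegative with row sums at most $1$. From each follower, a chain of
neighbors leads out of $\F$, and its last follower has row sum less than
$1$. So all row sums of $P^n$ are less than $1$, and
$M^{-1}=\lambda^{-1}\sum_{k\ge0}P^k$.
\end{proof}

\begin{mylem}\label{Lchain}(Change of variables. See \cite{SV})
Let $u$ be absolutely continuous on $[\sigma,\tau]$. Then $\dot u=0$
a.e.\ on the preimage of any null set. For every locally bounded Borel
function $\phi$,
\[
\int_{u(\sigma)}^{u(\tau)}\phi(s)\,ds=\int_\sigma^\tau\phi(u(t))\,\dot u(t)\,dt .
\]
\end{mylem}

Along a solution, $y_i=h_i(x_i)$ when $x_i\notin Z_i$, and $\dot x_i=0$ at
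almost every time when $x_i\in Z_i$. Thus, for every locally bounded Borel
function $g$,
\begin{equation}\label{chain}
\int_{x_i(\sigma)}^{x_i(\tau)}g(h_i(s))\,ds
=\int_\sigma^\tau g(y_i(t))\,\dot x_i(t)\,dt .
\end{equation}

Let $J=[\alpha,\beta]$ with $\alpha<\beta$. We say that $x_i$ {\it crosses
$J$ during} $[\sigma,\tau]$ if $\{x_i(\sigma),x_i(\tau)\}=\{\alpha,\beta\}$.
It {\it keeps crossing} $J$ if this happens with arbitrarily large
$\sigma$. For a crossing and a Borel set $S\subset\R$, (\ref{chain}) gives
\begin{equation}\label{cross}
\meas\{s\in J:h_i(s)\in S\}
\le\int_\sigma^\tau\chi[y_i(t)\in S]\,|\dot x_i(t)|\,dt .
\end{equation}

\subsection*{{\it C. Main results}}

We begin with fixed, strongly connected digraphs.

\begin{mythm}\label{T1}
Let $\mathcal G$ be fixed and strongly connected, and let $h_1,\dots,h_n$
be regulated. Every solution of (\ref{P}) satisfies one of the following.
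\begin{enumerate}
\item[(i)] $\|x(t)\|\to\infty$ as $t\to T$.
\item[(ii)] $T=\infty$, and $x(t)$ converges to an agreement point $x^*$
with $\xi^Tx^*=\xi^Tx(0)$, where $\xi$ is given by Lemma \ref{Lxi}.
\end{enumerate}
If (\ref{sign}) holds, every solution satisfies (ii).
\end{mythm}

The proof rests on four propositions. They do not use connectivity, and we
prove them for regulated $h_i$ and locally integrable weights under the
assumption
\begin{equation}\label{bal}
\xi^TL(t)=0\ \text{ for a.e. $t$, with a fixed $\xi$ such that }
\xi_i>0,\ \textstyle\sum_i\xi_i=1 .
\end{equation}
Undirected and balanced graphs satisfy (\ref{bal}) with $\xi=\one/n$.
Under (\ref{bal}), $\xi^Tx(t)$ is constant.

For a nondecreasing function $g:\R\to\R$, put
\[
V_g(x)=\sum_{i=1}^n\xi_i\int_0^{x_i}g(h_i(s))\,ds,\qquad
D_g(u,v)=\int_u^v\big(g(r)-g(u)\big)\,dr .
\]
Then $V_g$ is continuous and $D_g\ge0$. By a {\it limit point} of a
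solution we mean a point $q=\lim_mx(t_m)\in\R^n$ with $t_m\to\infty$.

\begin{myprop}\label{Pdiss}
Along any solution, $V_g(x(t))$ is locally absolutely continuous, and
\begin{equation}\label{diss}
\frac{d}{dt}V_g(x(t))=-\sum_{i,j}\xi_ia_{ij}D_g(y_i,y_j)\le0
\qquad\text{a.e.}
\end{equation}
If the solution has a limit point $q$, then for every $\sigma\ge0$,
\begin{equation}\label{total}
\int_\sigma^\infty\sum_{i,j}\xi_ia_{ij}D_g(y_i,y_j)\,dt
=V_g(x(\sigma))-V_g(q)<\infty .
\end{equation}
\end{myprop}

\begin{proof}
By (\ref{chain}), $V_g(x(t))$ is locally absolutely continuous with
derivative $\sum_{i,j}\xi_ia_{ij}g(y_i)(y_j-y_i)$. Let $G(u)=\int_0^ug$.
Since $\xi^TL=0$, we have $\sum_{i,j}\xi_ia_{ij}(G(y_j)-G(y_i))=0$.
Subtracting this identity gives (\ref{diss}). If $q$ is a limit point, the
monotone function $V_g(x(t))$ tends to $V_g(q)$, and (\ref{total})
follows.
\end{proof}

For $c\in\R$, let $W_c$ denote $V_g$ with $g(r)=\sgn(r-c)$. For this $g$
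we have $D_g(c,v)=|v-c|$. Hence (\ref{diss}) gives, for each $i$,
\begin{equation}\label{flat}
\xi_i\,\chi[y_i=c]\,|\dot x_i|
\le\chi[y_i=c]\sum_j\xi_ia_{ij}|y_j-c|
\le-\frac{d}{dt}W_c(x(t))\qquad\text{a.e.}
\end{equation}

\begin{myprop}\label{Pbdd}
If (\ref{sign}) holds, every solution is bounded.
\end{myprop}

\begin{proof}
Put $\Phi_i(s)=\int_0^s\sgn(h_i(r)-c)\,dr$ and
$\Psi_i(s)=\int_0^s\chi[h_i(r)=c]\,dr$. By (\ref{sign}),
\[
\Phi_i(s)\ge-N,\qquad \Phi_i(s)+|\Psi_i(s)|\ge|s|-2N .
\]
The function $W_c(x(t))=\sum_i\xi_i\Phi_i(x_i(t))$ is nonincreasing and
its terms are bounded below. So every $\Phi_i(x_i(t))$ is bounded. By
(\ref{chain}) and (\ref{flat}),
\[
\xi_i\,|\Psi_i(x_i(t))-\Psi_i(x_i(0))|
\le W_c(x(0))-W_c(x(t))\le W_c(x(0))+N .
\]
Therefore every $x_i(t)$ is bounded.
\end{proof}

\begin{myprop}\label{Plevel}
Suppose a solution has a limit point and $x_i$ keeps crossing $J$. Then
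$\meas\{s\in J:h_i(s)=c\}=0$ for every $c\in\R$.
\end{myprop}

\begin{proof}
For a crossing during $[\sigma,\tau]$, inequalities (\ref{cross}) and
(\ref{flat}) bound this measure by
$\xi_i^{-1}\big(W_c(x(\sigma))-W_c(x(\tau))\big)$. Since $W_c(x(t))$ has a
finite limit, the bound tends to $0$ as $\sigma\to\infty$.
\end{proof}

The next proposition is the key step. For continuous $h_i$ it says that a
solution which accumulates at an agreement point converges to it.

\begin{myprop}\label{Ptrap}
Let $t_m\to\infty$, $x(t_m)\to q$ and $c\in\R$. Suppose that each index
$i$ satisfies at least one of the following.
\begin{enumerate}
\item[(a)] $h_i$ is continuous at $q_i$, and $h_i(q_i)=c$.
\item[(b)] $x_i(t_m)=q_i$ for all large $m$.
\end{enumerate}
Then $x(t)\to q$ as $t\to\infty$.
\end{myprop}

\begin{proof}
Suppose not. Then $\liminf x_k<\limsup x_k$ for some $k$, so $x_k$ keeps
crossing some interval $J$. Fix $\varepsilon>0$ and take the dead-zone
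function
\[
g(r)=(r-c-\varepsilon)^+-(c-\varepsilon-r)^+ .
\]
In case (a), $g\circ h_i$ vanishes near $q_i$. So in both cases the $i$th
terms of $V_g(x(t_m))$ and $V_g(q)$ are equal for large $m$. Fix $m$ with
$V_g(x(t_m))=V_g(q)$. By (\ref{total}),
\[
a_{kj}D_g(y_k,y_j)=0\qquad\text{for all $j$ and a.e. $t\ge t_m$.}
\]
If $|u-c|>\varepsilon$, then $g$ is strictly increasing near $u$, so
$D_g(u,v)>0$ for all $v\ne u$. Consequently, at almost every $t\ge t_m$
with $|y_k(t)-c|>\varepsilon$, all the terms $a_{kj}(y_j-y_k)$ vanish, and
$\dot x_k(t)=0$.

Apply (\ref{cross}) to a crossing after $t_m$, with
$S=\{r:|r-c|>\varepsilon\}$. It shows that $|h_k-c|\le\varepsilon$ a.e.\
on $J$. Since $J$ does not depend on $\varepsilon$, we get $h_k=c$ a.e.\
on $J$. This contradicts Proposition \ref{Plevel}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}
The last assertion follows from the first and Proposition \ref{Pbdd}.
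Suppose (i) fails. Then $T=\infty$ and the solution has a limit point $p$.
Put $\rho(t)=\max_{i,j}|y_i(t)-y_j(t)|$. For $g(r)=r$ we have
$D_g(u,v)=(v-u)^2/2$. By (\ref{total}), $y_i-y_j$ is square integrable
whenever $a_{ij}>0$. Strong connectivity then gives
\begin{equation}\label{L2}
\int_0^\infty\rho(t)^2\,dt<\infty .
\end{equation}

Assume, for a contradiction, that $x(t)$ does not converge. We construct a
sequence to which Proposition \ref{Ptrap} applies.

{\it Step 1: crossings inside a compact set.} Choose $\kappa>0$ with
$\limsup\|x(t)-p\|>2\kappa$, and let $Q=\{z:\|z-p\|\le2\kappa\}$. There
are arbitrarily late time intervals on which the solution starts within
distance $\kappa$ of $p$, stays in $Q$, and ends on a face of $Q$. One
face occurs arbitrarily late. Hence there are an index $k$ and an interval
$J$, equal to $[p_k+\kappa,p_k+2\kappa]$ or $[p_k-2\kappa,p_k-\kappa]$,
such that $x_k$ keeps crossing $J$ while $x(t)\in Q$.

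{\it Step 2: choice of a level.} The set
\[
E=\{h_i(s-),\,h_i(s+):\ s\in Z_i,\ 1\le i\le n\}
\]
is countable. By Proposition \ref{Plevel}, $\{s\in J:h_k(s)\in E\}$ is a
null set. We can therefore choose $s_0\in J\setminus Z_k$ with
$c:=h_k(s_0)\notin E$. By Step 1 there are times $\theta_m\to\infty$ with
$x(\theta_m)\in Q$ and $x_k(\theta_m)=s_0$. After passing to a
subsequence, $x(\theta_m)\to q$, where $q_k=s_0$.

{\it Step 3: times of near agreement.} Let
\[
\eta_m=\frac1m+\Big(\int_{\theta_m}^\infty\rho(t)^2\,dt\Big)^{1/2}.
\]
By (\ref{L2}), $\eta_m\to0$. The integral of $\rho^2$ over
$[\theta_m,\theta_m+\eta_m]$ is less than $\eta_m^2$. So this interval
contains a time $t_m$ with $\rho(t_m)^2\le\eta_m$. The speed is bounded on
the unit neighborhood of $Q$, and thus $x(t_m)\to q$. Since $h_k$ is
continuous at $q_k$, we have $y_k(t_m)\to c$. It follows that
$y_i(t_m)\to c$ for every $i$.

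{\it Step 4: contradiction.} If $q_i\notin Z_i$, then $h_i(q_i)=c$,
because $K_i$ has a closed graph. If $q_i\in Z_i$, then $x_i(t_m)=q_i$ for
all large $m$. Indeed, otherwise a subsequence would approach $q_i$
strictly from one side, and (\ref{side}) would give $c\in E$. Proposition
\ref{Ptrap} now shows that $x(t)$ converges, contrary to our assumption.

Thus $x(t)\to p$, and $\xi^Tp=\xi^Tx(0)$. By (\ref{L2}) there are times
tending to infinity along which $\rho\to0$. The outputs are bounded, so
along a subsequence $y\to c'\one$ for some $c'$. The graphs of the $K_i$
are closed, so $c'\in K_i(p_i)$ for all $i$. Hence $p$ is an agreement
point. \qed

\begin{myrem}
Let all $h_i$ equal a regulated function $h$ satisfying (\ref{sign}).
Write $K=K_i$ and $\beta=\xi^Tx(0)$. If $x^*\ne\beta\one$, then $x^*$ has
entries $a<\beta<b$ with $K(a)\cap K(b)\ne\emptyset$. So consensus at
$\beta$ is reached whenever no such pair exists. A strictly increasing $h$
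satisfies (\ref{sign}) with $c=h(0)$, and it has no such pair because
$h(a+)<h(b-)$. This gives the theorem of \cite{LC08}.
\end{myrem}

\begin{myrem}
Liu and Chen use $h(s)=s/2+\sin s$ to illustrate that consensus may fail
without monotonicity \cite[Example 1]{LC08}. This function satisfies
(\ref{sign}). So on every strongly connected digraph, and from every
initial state, the states still converge and the values $h(x_i)$ have a
common limit.
\end{myrem}

\begin{myrem}
The assumptions of \cite[Theorem 3.3]{WYSJ} imply (\ref{sign}) with $c=0$,
and the limiting set in that theorem is our set of agreement points. The
system in \cite[Theorem 1]{PP} is the case $h_i=h$ and $a_{ij}=\mu_j>0$
for $i\ne j$. The level $c\notin E$ in Step 2 plays the role that a
regular value of $h$ plays in \cite{P92,PP}. Example 1 below shows that
Theorem \ref{T1} fails for locally bounded functions with a single
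oscillatory discontinuity.
\end{myrem}

We turn to time-varying weights. Divide $[0,\infty)$ into consecutive
bounded intervals $I_1,I_2,\dots$ of lengths $T_k$. For $\delta>0$, call
$I_k$ {\it $\delta$-connected} if the pairs $(i,j)$ with
$\int_{I_k}a_{ij}\,dt\ge\delta$ form a connected graph on $1,\dots,n$ when
directions are ignored. Put $A_k=\int_{I_k}\sum_{i,j}a_{ij}\,dt$.

\begin{mythm}\label{T2}
(i) Let the $h_i$ be continuous, and let the weights be locally integrable
and satisfy (\ref{bal}). Suppose each $I_k$ is $\delta_k$-connected and
\begin{equation}\label{series}
\sum_k\min\{\delta_k,1/A_k\}=\infty .
\end{equation}
Then every bounded solution converges to an agreement point $x^*$ with
$\xi^Tx^*=\xi^Tx(0)$. Under (\ref{sign}) this applies to every solution.
If the weights are bounded, $\delta_k=\delta$ and $T_k\ge1$, then
(\ref{series}) holds whenever $\sum_k1/T_k=\infty$.

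(ii) Let $T_k\ge1$ be any sequence with $\sum_k1/T_k<\infty$. There are a
common $C^\infty$ function $h$ satisfying (\ref{sign}) and an undirected
switching graph on four nodes, with weights in $\{0,1\}$, such that every
$I_k$ is $(\ln2)$-connected and some bounded solution does not converge.
The outputs of this solution do not approach each other.
\end{mythm}

\noindent{\bf Proof of Theorem \ref{T2}.}
Part (ii) is proved in Example 2. For (i), take a bounded solution and put
\[
d_k=\int_{I_k}\sum_{i,j}a_{ij}(y_i-y_j)^2\,dt .
\]
By (\ref{total}) with $g(r)=r$, we have $\sum_kd_k<\infty$. In view of
(\ref{series}), $d_k/\min\{\delta_k,1/A_k\}\to0$ along a subsequence.
Along it, $d_k/\delta_k\to0$ and $A_kd_k\to0$. The Cauchy--Schwarz
inequality gives
\[
\int_{I_k}\sum_i|\dot x_i|\,dt\le(A_kd_k)^{1/2}\to0 .
\]
Pass to a further subsequence on which
$\sup_{t\in I_k}\|x(t)-q\|\to0$ for some $q$, and on which the graph of
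pairs with $\int_{I_k}a_{ij}\,dt\ge\delta_k$ is always the same. For each
of its edges,
\[
\inf_{t\in I_k}\big(h_i(x_i(t))-h_j(x_j(t))\big)^2\le d_k/\delta_k\to0 ,
\]
so $h_i(q_i)=h_j(q_j)$. The graph is connected, hence $q$ is an agreement
point. Proposition \ref{Ptrap} gives $x(t)\to q$, and $\xi^Tx$ is
conserved.

Under (\ref{sign}), Proposition \ref{Pbdd} gives boundedness. Finally,
bounded weights give $A_k\le CT_k$ for a constant $C$. For $T_k\ge1$ it
follows that $\min\{\delta,1/A_k\}\ge\min\{\delta,1/C\}/T_k$. \qed

\begin{myrem}
The linear protocol reaches consensus on undirected graphs with
$\delta$-connected intervals of arbitrary lengths \cite{HT13}. So the
threshold $\sum_k1/T_k=\infty$ is caused by the nonlinearity.
\end{myrem}

Our last result treats fixed digraphs that need not be strongly connected.

\begin{mythm}\label{T3}
Let $\mathcal G$ be any fixed digraph.

(i) If the $h_i$ are continuous, then along every bounded solution $y(t)$
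converges to a vector $y^*$ with $Ly^*=0$. If $\mathcal G$ has a spanning
tree, the entries of $y^*$ are equal. If $h_i$ is not constant on any
interval of positive length, then $x_i(t)$ converges.

(ii) The following are equivalent.
\begin{enumerate}
\item[(a)] For all continuous $h_1,\dots,h_n$, every bounded solution
converges.
\item[(b)] For every common $C^\infty$ function $h$ with $h(s)=s$ for
large $|s|$, every bounded solution converges.
\item[(c)] No follower has a neighbor in a root component with two or more
nodes.
\end{enumerate}
\end{mythm}

\noindent{\bf Proof of Theorem \ref{T3}.}
Take a bounded solution, and let $\Rt$ be the union of the root
components. Each root component evolves on its own. By Theorem \ref{T1},
$x_\Rt(t)$ converges, and $y_\Rt(t)$ tends to a vector $y^*_\Rt$ that is
constant on each root component. It remains to treat the followers, so
assume $\F\ne\emptyset$.

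Use the notation of Lemma \ref{LM}, and put
\[
B=(a_{ij})_{i\in\F,\,j\in\Rt},\qquad y_\F^*=M^{-1}By_\Rt^*,\qquad
e(t)=B\big(y_\Rt(t)-y_\Rt^*\big).
\]
Then $Ly^*=0$, $e(t)\to0$ and
\begin{equation}\label{foll}
\dot x_\F=-M(y_\F-y_\F^*)+e(t).
\end{equation}
If there is one root component, then $y_\Rt^*=c\one$ for some $c$. Since
$M\one=B\one$, also $y_\F^*=c\one$.

Let $\varepsilon\ge0$ and $t_0$ be such that $\|e(t)\|\le\varepsilon$ for
$t\ge t_0$. Put $b=y_\F^*+\varepsilon\nu$ and $z=y_\F-b$. By (\ref{foll}),
$\dot x_\F\le-Mz$ entrywise for $t\ge t_0$. Define
\[
U(x)=\sum_{i\in\F}\zeta_i\int_0^{x_i}\chi[h_i(s)>b_i]\,ds .
\]
For $i,j\in\F$ we have $\chi[z_i>0]\,l_{ij}z_j\ge l_{ij}z_j^+$. This is an
equality when $i=j$. When $i\ne j$, it follows from $l_{ij}\le0$ and
$\chi[z_i>0]\,z_j\le z_j^+$. By (\ref{chain}) and $\zeta^TM=\one^T$, for
a.e.\ $t\ge t_0$,
\[
\frac{d}{dt}U(x(t))=\sum_{i\in\F}\zeta_i\,\chi[z_i>0]\,\dot x_i
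\le-\sum_{i,j\in\F}\zeta_il_{ij}z_j^+=-\sum_{j\in\F}z_j^+ .
\]
Since $U(x(t))$ is bounded, each $z_j^+$ is integrable. The same argument
applies to $-x$, which is a solution for the functions $-h_i(-s)$.
Together they give
\begin{equation}\label{L1}
\int_{t_0}^\infty\big(|y_j(t)-y_j^*|-\varepsilon\nu_j\big)^+dt<\infty,
\qquad j\in\F .
\end{equation}

The solution is bounded and Lipschitz, so the integrand in (\ref{L1}) is
uniformly continuous. It therefore tends to $0$. Every $\varepsilon>0$ is
admissible, so $y(t)\to y^*$. If $x_i$ does not converge, it takes each
value strictly between $\liminf x_i$ and $\limsup x_i$ at arbitrarily late
times. Then $h_i=y_i^*$ on that interval. This proves (i).

Suppose (c) holds. Every node of $\Rt$ that is a neighbor of a follower
then forms a root component by itself, so its state is constant. Hence
$e\equiv0$, and (\ref{L1}) holds with $\varepsilon=0$. By (\ref{foll}),
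$\dot x_\F$ is integrable, which proves (a). Clearly (a) implies (b).
Example 3 shows that (b) fails whenever (c) fails. \qed

\section{Examples}

In this section we give three explicit solutions that do not converge. In
Examples 1 and 3 the system is autonomous, so we may start at any
convenient time.

\medskip
{\bf Example 1:}\quad {\it One oscillatory discontinuity.} Take the
undirected star with edges $\{1,2\},\{1,3\},\{1,4\}$ of weight $1$. For
$t\ge1$ put $v=\sin(\ln t)$, $u=v-\dot v$ and
\[
x_1=10+u,\qquad x_2=20-v,\qquad x_3=\frac{2+\cos(\ln t)}{t},\qquad
x_4=-\frac2t .
\]
Then $|u|\le2$, $\sum_ix_i=30$, and
\[
\dot x_3=-\frac{2+\cos(\ln t)+\sin(\ln t)}{t^2}<0,\qquad
\dot x_4=\frac2{t^2}>0 .
\]
So $x_3$ and $x_4$ are homeomorphisms from $[1,\infty)$ onto $(0,3]$ and
$[-2,0)$. We may therefore define
\[
h(x_j(t))=u(t)-\dot x_j(t)\quad(j=3,4),\qquad h(0)=0 .
\]
Put $h(s)=s-10$ on $[8,12]$ and $h(s)=20-s$ on $[18,22]$. Extend $h$
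continuously over the remaining intervals, with $h(s)=s$ for large $|s|$.
Then $h$ is locally bounded, is continuous except at $0$, and satisfies
(\ref{sign}).

We have $h(x_1)=u$ and $h(x_2)=v$. Thus $\dot x_j=h(x_1)-h(x_j)$ for
$j=2,3,4$. The equation for $x_1$ follows because $\sum_ix_i$ is constant.
Hence $x$ is a bounded classical solution, and $x_2$ has no limit.

\medskip
{\bf Example 2:}\quad {\it Proof of Theorem \ref{T2}(ii).} Small
perturbations will drive a slow drift back and forth along a line of
equilibria of agents $1$ and $2$. Park and Pego \cite{PP} use a drift of
this kind in their infinite-dimensional counterexamples.

Choose a $C^\infty$ function $h$ with $h(s)=s$ for large $|s|$ and
\[
h(s)=\begin{cases}
s,& s\in[-2,2],\\ 10-s,& s\in[8,12],\\ 1,& s\in[19,21],\\ -1,& s\in[29,31].
\end{cases}
\]
Put $\varepsilon_k=5/T_k$, and choose $k_0$ with
$\sum_{k\ge k_0}\varepsilon_k\le1/8$. At the start of $I_{k_0}$, let
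$x=(0,10-\varepsilon_{k_0},20,30)^T$. As long as $x_1,\dots,x_4$ stay in
the four listed intervals, the outputs are $u:=x_1$, $v:=10-x_2$, $1$ and
$-1$.

Let $k\ge k_0$. Suppose that $-1\le u\le0$ and $v=u+\varepsilon_k$ at the
start of $I_k$, as is true for $k=k_0$. Activate one undirected edge of
weight $1$ at a time, in the following order.
\begin{enumerate}
\item Use $\{1,2\}$ until $u=1-4\varepsilon_k$. Here
$\dot u=\dot v=v-u=\varepsilon_k$, so the duration lies between $4$ and
$2/\varepsilon_k$.
\item Use $\{1,3\}$ for time $\ln2$. Here $\dot u=1-u$ and $\dot v=0$. At
the end, $u=1-2\varepsilon_k$ and $v=u-\varepsilon_k$, and $x_3$ has
decreased by $2\varepsilon_k$.
\item Use $\{1,2\}$ until $u=-1+2(\varepsilon_k+\varepsilon_{k+1})$. Here
$\dot u=\dot v=-\varepsilon_k$, so the duration is at most
$2/\varepsilon_k$.
\item Use $\{1,4\}$ for time $\ln2$. Here $\dot u=-1-u$ and $\dot v=0$. At
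the end, $u=-1+\varepsilon_k+\varepsilon_{k+1}$ and
$v=u+\varepsilon_{k+1}$, and $x_4$ has increased by
$\varepsilon_k+\varepsilon_{k+1}$.
\end{enumerate}
The total duration is at most $4/\varepsilon_k+2\ln2\le T_k$. Use no edge
during the rest of $I_k$. The hypothesis on $u$ and $v$ then holds at the
start of $I_{k+1}$.

Throughout, $u,v\in[-1,1]$, and each of $x_3,x_4$ moves by at most $1/4$
in total. So the states do stay in the listed intervals. On the intervals
$I_k$ with $k<k_0$, activate all three edges and continue the solution
backward to time $0$. This is possible because $h$ is globally Lipschitz.

Every $I_k$ is $(\ln2)$-connected and the solution is bounded. However,
$\liminf x_1=-1$, $\limsup x_1=1$, and $y_3-y_4=2$ for all large $t$.

\medskip
{\bf Example 3:}\quad {\it Necessity of (c) in Theorem \ref{T3}.} Let
$\mathcal C$ be a root component with at least two nodes that contains a
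neighbor of some follower. Every row of
$L_{\mathcal C}=(l_{ij})_{i,j\in\mathcal C}$ is nonzero. So there is a
vector $v$ such that all entries of $d=L_{\mathcal C}v$ are nonzero. For
$k\notin\mathcal C$ put $\alpha_k=\sum_{j\in\mathcal C}a_{kj}$ and
$\beta_k=\sum_{j\in\mathcal C}a_{kj}v_j$. For $t\ge3$ define
\[
x_i(t)=p_i+\frac{d_i}{\ln t}\quad(i\in\mathcal C),\qquad
x_k(t)=\alpha_k\sin(\ln t)-\frac{\beta_k}{\ln t}\quad(k\notin\mathcal C).
\]
Let $J_0$ be a compact interval containing the ranges of all $x_k$ with
$k\notin\mathcal C$. Choose the constants $p_i$ so that $J_0$ and the
intervals $\{p_i+d_is:0\le s\le1\}$ are pairwise disjoint.

The functions
\[
f_i(s)=\exp(-1/s)\big(\cos(1/s)+v_is^2\big)\quad(s>0),\qquad
f_i(s)=0\quad(s\le0)
\]
are $C^\infty$. Hence there is a $C^\infty$ function $h$ with $h=0$ on
$J_0$, $h(p_i+d_is)=f_i(s)$ for $0\le s\le1$, and $h(s)=s$ for large
$|s|$. The outputs are
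\[
y_i(t)=\frac{\cos(\ln t)}{t}+\frac{v_i}{t\ln^2t}\quad(i\in\mathcal C),
\qquad y_k(t)=0\quad(k\notin\mathcal C).
\]
Since $L_{\mathcal C}\one=0$, for $i\in\mathcal C$ and
$k\notin\mathcal C$ we obtain
\[
-(Ly)_i=-\frac{d_i}{t\ln^2t}=\dot x_i,\qquad
-(Ly)_k=\frac{\alpha_k\cos(\ln t)}{t}+\frac{\beta_k}{t\ln^2t}=\dot x_k .
\]
Thus $x$ is a bounded solution. Some $\alpha_k$ is positive, and the
corresponding $x_k$ has no limit.

\section{Conclusions}

We have shown that monotonicity is not needed for bounded solutions of
(\ref{P0}) to converge. On a fixed strongly connected digraph, finite
one-sided limits of the $h_i$ suffice, and this assumption cannot be
weakened to local boundedness. In the theorem of Liu and Chen, strict
monotonicity is needed only to keep solutions bounded and to identify the
limit as a consensus state. For continuous $h_i$ we also found the sharp
growth condition on the lengths of the connectivity intervals under
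balanced switching, and the exact class of fixed digraphs on which all
bounded solutions converge. Switching Laplacians with no common positive
left null vector are not covered by our results.

\end{document}
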